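# On the Optimal Order of Local Eigenvalue Methods Based on Inferior Singular Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular vector Rayleigh quotient method of O'Leary and Stewart computes a simple eigenvalue from the smallest singular triplets of shifted matrices. With $k$ exact triplets it reduces a small initial error $\epsilon$ to $O(\epsilon^{2^k})$. We determine how far this exponent can be raised. A variant that keeps all its singular vectors attains $O(\epsilon^{a_k})$, where $a_k=2,6,16,46,128,\ldots$ is given by a recurrence over the triangular numbers. Conversely, for complex matrices of sufficiently large order, no deterministic method whose shifts stay near the starting value has a larger worst-case exponent. This remains true if the method may also form any fixed number of products with the matrix and its conjugate transpose. The optimal order per triplet, $a_k^{1/k}$, tends to the transcendental number $2.80706\ldots$.

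**Key words.** Rayleigh quotient method, singular value decomposition, subspace method, optimal order of convergence.

**AMS subject classifications.** 65F15, 65H17, 65Y20.

## 1. Introduction

Let $\lambda$ be a simple eigenvalue of a complex matrix $A$ of order $n$, and let $\tau$ be a shift near $\lambda$. The *inferior triplet* at $\tau$ consists of the smallest singular value $\sigma$ of $A-\tau I$ and unit vectors $v$, $w$ with
$$(A-\tau I)v=\sigma w,\qquad (A-\tau I)^{\mathrm H}w=\sigma v. \tag{1.1}$$
The singular vector Rayleigh quotient (SVRQ) method of O'Leary and Stewart [12] replaces $\tau$ by $w^{\mathrm H}Av/w^{\mathrm H}v$. They proved that it converges quadratically. Koutis and Gallopoulos arrived at the same iteration as a descent method for $\sigma$; see [7].

O'Leary and Stewart intended the iteration to be a component of a subspace method. The singular vectors, and the Krylov vectors generated in computing them, would enlarge a right and a left subspace, from which a new shift would be extracted. They left this proposal unanalyzed. One way to realize it is the following step, performed for $j=0,1,\ldots$.

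$$\begin{array}{ll}
1. & \text{Compute the inferior triplet } (\sigma_j,v_j,w_j) \text{ at } \tau_j.\\
2. & \tau_j'=w_j^{\mathrm H}Av_j/w_j^{\mathrm H}v_j.\\
3. & \text{Let } \tilde v \text{ minimize } \|(A-\tau_j'I)\tilde v\| \text{ over the unit vectors of } \operatorname{span}(v_0,\ldots,v_j).\\
4. & \text{Let } \tilde w \text{ minimize } \|(A-\tau_j'I)^{\mathrm H}\tilde w\| \text{ over the unit vectors of } \operatorname{span}(w_0,\ldots,w_j).\\
5. & \tau_{j+1}=\tilde w^{\mathrm H}A\tilde v/\tilde w^{\mathrm H}\tilde v.
\end{array} \tag{1.2}$$

The vectors $\tilde v$ and $\tilde w$ are Jia's refined vectors [5]. By (1.1), steps 2–5 can be carried out from the stored triplets without touching $A$. We call (1.2) the *accumulated iteration*.

Since the triplets are the expensive part of the computation, we ask what is the most that can be obtained from $k$ of them. Let $\mathcal T=\{0,1,3,6,10,\ldots\}$ be the triangular numbers, and define
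$$a_0=1,\qquad a_{N+1}=2\sum_{m\in\mathcal T,\ m\le N}a_{N-m}. \tag{1.3}$$

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $2^k$ | 2 | 4 | 8 | 16 | 32 | 64 | 128 |
| $a_k$ | 2 | 6 | 16 | 46 | 128 | 360 | 1010 |

We will show that $k$ exact steps of (1.2) reduce a sufficiently small error $\epsilon$ to $O(\epsilon^{a_k})$. Our main result is that, when $n$ is large enough, no deterministic method whose shifts stay near the starting value has a better worst-case exponent. The competing method may choose its shifts adaptively, process the triplets in any way, and form any fixed number of products with $A$ and $A^{\mathrm H}$.

Accumulating singular vectors or eigenvectors is an established device in eigenvalue optimization. Kressner and Vandereycken [9] used it to compute the pseudospectral abscissa with superlinear convergence. Kangal, Meerbergen, Mengi, and Michiels [6] proved superlinear convergence for problems with one real parameter, and for several parameters when extra vectors are computed at each step. Kressner, Lu, and Vandereycken [8] obtained the order $1+\sqrt2$ for one real parameter. The model for our lower bound is the theorem of Brent, Winograd, and Wolfe [2], by which a locally convergent scalar root finder using $f$ and $f'$ has order at most three, however much it remembers. We count the order of a cycle of $k$ evaluations as Kung and Traub [10] do. For the present problem we know of no earlier general result with an order above two per triplet, and of no earlier lower bound.

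In §2 we describe how the inferior singular vectors depend on the shift, and in §3 we analyze (1.2). Section 4 treats a problem in polynomial interpolation, which in §5 yields the lower bound. We discuss the results in §6. An appendix constructs the matrices needed in §5.

We use the Euclidean and spectral norms. The right and left eigenvectors $x$ and $y$ of $\lambda$ are normalized by $\|x\|=y^{\mathrm H}x=1$, so that $\kappa=\|y\|$ is the condition number of $\lambda$. We write $\mu$ for the second smallest singular value of $A-\lambda I$. For $K\ge1$, the class $\mathcal A(n,K)$ consists of the pairs $(A,\lambda)$ of order $n$ with $\lambda$ simple and
$$\|A\|\le K,\qquad \kappa\le K,\qquad \mu\ge 1/K .$$
These are the quantities that govern the bound in [12]. The notation $\alpha\lesssim\beta$ means $\alpha\le C\beta$. In §§2–3 the constant $C$ depends only on $k$ and $K$.

## 2. Dependence of the singular vectors on the shift

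Let $(A,\lambda)\in\mathcal A(n,K)$, and set
$$B=A-\lambda I,\qquad S=(I-xy^{\mathrm H})B^\dagger(I-xy^{\mathrm H}).$$
Then $BS=SB=I-xy^{\mathrm H}$, $Sx=0$, $y^{\mathrm H}S=0$, and $\|S\|\lesssim1$. We first put the product bound of [12, Theorem 2.2] in terms of residuals.

**Lemma 2.1.** *If $\tilde v$ and $\tilde w$ are unit vectors and $\|B\tilde v\|$ and $\|B^{\mathrm H}\tilde w\|$ are sufficiently small, then*
$$\left|\frac{\tilde w^{\mathrm H}A\tilde v}{\tilde w^{\mathrm H}\tilde v}-\lambda\right|\lesssim\|B\tilde v\|\,\|B^{\mathrm H}\tilde w\|.$$

*Proof.* Since $B=BSB$, we have $|\tilde w^{\mathrm H}B\tilde v|\le\|S\|\|B\tilde v\|\|B^{\mathrm H}\tilde w\|$. The identities $\tilde v=(y^{\mathrm H}\tilde v)x+SB\tilde v$ and $\tilde w=(x^{\mathrm H}\tilde w)y+S^{\mathrm H}B^{\mathrm H}\tilde w$ show that $\tilde v$ and $\tilde w$ are near unimodular multiples of $x$ and $y/\kappa$. Hence $|\tilde w^{\mathrm H}\tilde v|\ge1/(2\kappa)$. $\square$

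In general the singular vectors of $B-zI$ are not holomorphic in $z$. They become so if $\bar z$ is regarded as a second variable $\zeta$.

**Theorem 2.2.** *There is an $R>0$, depending only on $K$, and there are holomorphic functions $g$ and $h$ on $|z|,|\zeta|<3R$, with $\|g\|,\|h\|\lesssim1$, such that*
$$v=x+zg,\qquad w=y+\zeta h \tag{2.1}$$
*satisfy*
$$g=S\Big(v-\frac{w}{y^{\mathrm H}w}\Big),\qquad h=S^{\mathrm H}\Big(w-\frac{v}{x^{\mathrm H}v}\Big). \tag{2.2}$$
*For $|z|<3R$ the smallest singular value of $B-zI$ is simple, and $v(z,\bar z)$ and $w(z,\bar z)$ are nonzero multiples of its right and left singular vectors. The functions $g$ and $h$ depend continuously on $x$, $y$, and $S$.*

*Proof.* On the set $\|v-x\|,\|w-y\|\le1/(2K)$ the denominators in (2.2) have modulus at least $\frac12$. If $R$ is small, substituting (2.2) into (2.1) gives a uniform contraction of this set. Its fixed point is holomorphic in $(z,\zeta)$ and continuous in the data.

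At the fixed point $y^{\mathrm H}v=x^{\mathrm H}w=1$. Hence
$$(B-zI)v=-\frac{z}{y^{\mathrm H}w}\,w,\qquad (B^{\mathrm H}-\zeta I)w=-\frac{\zeta}{x^{\mathrm H}v}\,v .$$
For $\zeta=\bar z$, therefore, $v$ and $w$ are singular vectors belonging to a singular value that is at most $2|z|$. The second smallest singular value is at least $\mu-|z|$, which is larger if $R$ is small. $\square$

We will be approximating $g$ and $h$ by polynomials in $z$ and $\bar z$. List the monomials in order of degree:
$$\pi_0,\pi_1,\pi_2,\ldots\;=\;1,\ z,\ \bar z,\ z^2,\ z\bar z,\ \bar z^2,\ldots .$$
Let $d(m)$ be the degree of $\pi_m$. It increases exactly at the positive triangular numbers, so that
$$1+d(m)=\#\{t\in\mathcal T: t\le m\}. \tag{2.3}$$
This is the source of the recurrence (1.3).

## 3. Convergence of the accumulated iteration

Set $z_j=\tau_j-\lambda$ and $e_j=|z_j|$, and let $e_0$ be small. If some $\tau_j$ equals $\lambda$, so do all later iterates. We therefore assume that no $e_j$ is zero.

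For $|z|\le R/2$ define the vector
$$\Phi(z)=\big(\pi_m(z/R)\big)_{m\ge0}\in\ell^2 .$$
Its norm is at most $4/3$. By Cauchy's estimates, $g(z,\bar z)=G\Phi(z)$ for a linear map $G$ with $\|G\|\lesssim1$, and similarly for $h$. Let $\beta_N$ be the distance from $\Phi(z_N)$ to the span of $\Phi(z_0),\ldots,\Phi(z_{N-1})$. Our first goal is the bound
$$e_{N+1}\lesssim(e_N\beta_N)^2,\qquad 0\le N<k. \tag{3.1}$$

Suppose that (3.1) holds for the indices below $N$. Then $e_{j+1}\lesssim e_j^2$ for $j<N$. Consequently $e_{j+1}\le e_j/2$ for these $j$, and
$$e_N\lesssim e_0\prod_{i<N}e_i. \tag{3.2}$$
The polynomial $\prod_{i<N}(z-z_i)$ is a linear functional of $\Phi(z)$ with norm $\lesssim1$, and it vanishes at the earlier points. Hence
$$\beta_N\gtrsim\prod_{i<N}e_i\gtrsim e_N. \tag{3.3}$$

Let $\sum_{i<N}\xi_i\Phi(z_i)$ be the orthogonal projection of $\Phi(z_N)$ onto the span of its predecessors. By (2.1),
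$$v(z_N,\bar z_N)-\sum_{i<N}\xi_i\frac{z_N}{z_i}v(z_i,\bar z_i)
=\Big(1-z_N\sum_{i<N}\frac{\xi_i}{z_i}\Big)x+z_NG\Big(\Phi(z_N)-\sum_{i<N}\xi_i\Phi(z_i)\Big). \tag{3.4}$$
The last term has norm $\lesssim e_N\beta_N$. To control the coefficient of $x$, consider the polynomial
$$z^{-1}\Big(1-\prod_{i<N}(1-z/z_i)\Big),$$
whose value at $z_i$ is $1/z_i$. It is a linear functional of $\Phi(z)$ with norm $\lesssim\prod_{i<N}e_i^{-1}$. Apply this functional to the projection, whose norm is at most $4/3$. With (3.2) we obtain $|z_N\sum\xi_i/z_i|\lesssim e_0$.

Thus $\operatorname{span}(v_0,\ldots,v_N)$ contains a unit vector $\hat v$ with $\|B\hat v\|\lesssim e_N\beta_N$. Lemma 2.1 and (2.1) give $|\tau_N'-\lambda|\lesssim e_N^2$. By the minimizing property of $\tilde v$ and (3.3),
$$\|B\tilde v\|\le\|B\hat v\|+2|\tau'_N-\lambda|\lesssim e_N\beta_N .$$
The same argument, with $\bar z_N/\bar z_i$ in place of $z_N/z_i$ in (3.4), bounds $\|B^{\mathrm H}\tilde w\|$. Lemma 2.1 now yields (3.1).

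An individual $\beta_N$ depends on the directions of the $z_i$, which the iteration does not control. The product $\beta_0\cdots\beta_N$, however, is the volume spanned by $\Phi(z_0),\ldots,\Phi(z_N)$ and can be bounded regardless of the directions. (Products of successive distances are used in a similar way in the analysis of greedy algorithms [3].)

By the Cauchy–Binet formula, the square of this volume is the sum of the squared moduli of the minors of order $N+1$ of $(\Phi(z_0)\ \cdots\ \Phi(z_N))$. A minor involves $N+1$ distinct monomials, whose degrees $m_0\ge\cdots\ge m_N$ satisfy $m_i\ge d(N-i)$. Since $e_0\ge\cdots\ge e_N$, the rearrangement inequality bounds each term of the minor by $\prod_i(e_i/R)^{m_i}$. Summing over the choices of monomials, we get
$$\beta_0\cdots\beta_N\lesssim\prod_{i=0}^Ne_i^{d(N-i)} .$$
Multiplying the inequalities (3.1) therefore gives
$$e_1\cdots e_{N+1}\lesssim\prod_{i=0}^Ne_i^{2(1+d(N-i))},\qquad 0\le N<k. \tag{3.5}$$

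To solve these inequalities, put $t_j=-\log e_j$ and
$$f_0=t_0,\qquad f_{j+1}=t_{j+1}-2\sum_{m\in\mathcal T,\ m\le j}t_{j-m},\qquad s_j=f_0+\cdots+f_j .$$
By (2.3), the inequalities (3.5) say that $s_j\ge t_0-O(1)$ for $j\le k$. From (1.3) and summation by parts, with $a_{-1}=0$,
$$t_k=\sum_{j=0}^ka_{k-j}f_j=\sum_{j=0}^k(a_{k-j}-a_{k-j-1})s_j\ge a_kt_0-O(1),$$
because the $a_j$ increase. We have proved the following theorem.

**Theorem 3.1.** *For each $k$ and $K$ there are positive constants $\epsilon_0$ and $C$, independent of $n$, with the following property. If $(A,\lambda)\in\mathcal A(n,K)$ and $|\tau_0-\lambda|\le\epsilon_0$, then the first $k$ steps of (1.2) are well defined and*
$$|\tau_k-\lambda|\le C|\tau_0-\lambda|^{a_k}.$$

## 4. Polynomials that vanish at the shifts

A competing method need not place each shift at its best estimate of $\lambda$. It might give up accuracy in one step in order to put its shifts on a line or a conic, where interpolation is more effective. To show that this does not pay, we consider a game in which the second player moves the eigenvalue.

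Let $0<\epsilon\le\frac14$, and let $\gamma_0,\ldots,\gamma_k\in(0,\frac12]$. Start with $\lambda_0=0$ and $u_0=\gamma_0\epsilon$. In round $j=0,\ldots,k-1$ the first player names a shift $\tau_j$ with $|\tau_j|\le\frac12$. The second player then names a point $\lambda_{j+1}$ of the disk $D_j=\{c:|c-\lambda_j|\le u_j\}$. The next radius is defined by
$$e_j=|\tau_j-\lambda_j|+u_j,\qquad u_{j+1}=\gamma_{j+1}\,\epsilon^{a_{j+1}-a_j}\,e_j. \tag{4.1}$$

Call a polynomial *admissible* if it has the form $P(z)=1+zQ(z,\bar z)$, where $Q$ has degree less than $k$ in each variable. Let $\|P\|$ be the Euclidean norm of its coefficients.

**Theorem 4.1.** *There is an $\eta\in(0,\frac14]$, depending only on $k$, for which the following holds. Suppose that $\gamma_{j+1}\le\eta\gamma_0\cdots\gamma_j$ for all $j<k$. Then $u_{j+1}\le\eta u_j$. Moreover, the second player can ensure that after each round $N$ there is an admissible $P$ with*
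$$P(\tau_i-\lambda_{N+1})=0\quad(0\le i\le N),\qquad \|P\|^{-2}\ge C_N\,\epsilon^{a_{N+1}-a_N}e_N, \tag{4.2}$$
*where $C_N>0$ depends only on $k$ and $\gamma_0,\ldots,\gamma_N$.*

*Proof.* We use two facts about polynomials in $c$ and $\bar c$ of bounded degree.

(i) A derivative of order $q$ at the center of a disk of radius $u$ is at most a constant times $u^{-q}$ times the maximum modulus on the disk. This follows by scaling and the equivalence of norms.

(ii) Given a bounded number of such polynomials and a closed disk, there is a point of the disk at which each has at least $\eta_0$ times its maximum modulus on the disk. Here $\eta_0\in(0,1]$ depends only on the two bounds. To see this, scale to the unit disk, discard zero polynomials, and normalize the others to have maximum modulus one. The maximum modulus of their product is positive, and by compactness it is bounded below. A point where it is attained will do.

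*The strategy.* For $0\le s\le j\le N<k$ define
$$\Delta_j^{s,N}(c)=\det\big[\pi_{N-l}(\tau_i-c)\big]_{s\le i,\,l\le j}.$$
In round $j$ the second player applies (ii) on $D_j$ to the polynomial $c-\tau_j$ and to all the $\Delta_j^{s,N}$, and takes the resulting point as $\lambda_{j+1}$. We set $\eta=\eta_0/4$.

Let $\theta_j=e_j/u_j\ge1$. This ratio measures how far the $j$th shift lies outside $D_j$. By (4.1),
$$e_j=\gamma_0\cdots\gamma_j\,\epsilon^{a_j}\,\theta_0\cdots\theta_j,\qquad u_j\ge\gamma_0\cdots\gamma_j\,\epsilon^{a_j}. \tag{4.3}$$
Since $a_{j+1}\ge2a_j$, induction gives $e_j\le\frac12+\sum_{i\le j}u_i\le1$ and $u_{j+1}\le\gamma_{j+1}\epsilon^{a_j}\le\eta u_j$. Hence all later centers are within $\eta_0u_j/3$ of $\lambda_{j+1}$. Because $|\tau_j-\lambda_{j+1}|\ge\eta_0e_j$, it follows that
$$\tfrac23\eta_0e_j\le|\tau_j-\lambda_l|\le2e_j\qquad(l>j). \tag{4.4}$$

*The determinants.* Fix $N$ and write $d_i=d(N-i)$. Call an index $j\in\{1,\ldots,N\}$ *separated* if
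$$\frac{e_j}{e_{j-1}}\le\eta_1\prod_{i<j}\theta_i^{-d_i}, \tag{4.5}$$
where $\eta_1\in(0,1)$ will be chosen to depend only on $k$. Let $s$ be the largest index that is not separated, or let $s=0$ if there is none. Then $e_s\ge\cdots\ge e_N$. Writing $\Delta_j$ for $\Delta_j^{s,N}$, we claim that
$$|\Delta_j(\lambda_{j+1})|\gtrsim\prod_{i=s}^je_i^{d_i}\prod_{i=s+1}^j\theta_i^{-d_i}\qquad(s\le j\le N), \tag{4.6}$$
with constants that depend on $k$ but not on $\eta_1$.

For $j=s$ this follows from (4.4). Let $j>s$, and set $\Pi=\prod_{i=s}^{j-1}e_i^{d_i}$. Expansion along the last row gives
$$\Delta_j(c)=\sum_{l=s}^j\pm\,\pi_{N-l}(\tau_j-c)M_l(c),\qquad M_j=\Delta_{j-1}. \tag{4.7}$$
If $|c-\lambda_j|\le e_{j-1}$, then $|\tau_i-c|\le3e_i$ for $s\le i<j$. By the rearrangement inequality,
$$|M_l(c)|\lesssim\prod_{i=s}^{l-1}e_i^{d_i}\prod_{i=l}^{j-1}e_i^{d_{i+1}}\le\Pi\,e_{j-1}^{-(d_l-d_j)} .$$
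By (i), the derivatives of $M_l$ of order $q$ at $\lambda_j$ are $\lesssim\Pi\,e_{j-1}^{-(d_l-d_j+q)}$.

Write $\pi_{N-j}=z^\alpha\bar z^\beta$, so that $\alpha+\beta=d_j$. Apply $\mathcal D=\partial_c^\alpha\partial_{\bar c}^\beta/(\alpha!\beta!)$ to (4.7) at $c=\lambda_j$. A term in which $q$ derivatives fall on $M_l$ is
$$\lesssim\Pi\,(e_j/e_{j-1})^{d_l-d_j+q}.$$
The exponent is zero only if $q=0$ and $d_l=d_j$, and in that case the term vanishes unless $l=j$. Thus
$$\mathcal D\Delta_j(\lambda_j)=\pm\Delta_{j-1}(\lambda_j)+O(\Pi\,e_j/e_{j-1}).$$
If $\eta_1$ is small enough, (4.5) and the induction hypothesis make the remainder at most half of the first term in modulus. By (i) and the choice of $\lambda_{j+1}$,
$$|\Delta_j(\lambda_{j+1})|\gtrsim u_j^{d_j}|\Delta_{j-1}(\lambda_j)|.$$
Since $u_j=e_j/\theta_j$, this proves (4.6).

*The polynomial.* Put $z_i=\tau_i-\lambda_{N+1}$. Let $Q_0$ be the combination of $\pi_0,\ldots,\pi_{N-s}$ that takes the value $1/z_i$ at $z_i$ for $s\le i\le N$. The determinant of this interpolation problem is $\pm\Delta_N(\lambda_{N+1})$. The data are $\lesssim1/e_N$. By the rearrangement inequality and $e_i\le1$, every cofactor is $\lesssim\prod_{i=s}^{N-1}e_i^{d_{i+1}}$.

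The polynomial
$$P=(1-zQ_0)\prod_{i<s}(1-z/z_i)$$
is admissible and vanishes at $z_0,\ldots,z_N$. For $i<N$ the difference $d_i-d_{i+1}$ is one if $N-i\in\mathcal T$ and zero otherwise. Cramer's rule, (4.4), and (4.6) therefore give
$$\|P\|^{-1}\gtrsim\prod_{\substack{0\le i\le N\\ N-i\in\mathcal T}}e_i\ \prod_{\substack{0\le i<s\\ N-i\notin\mathcal T}}e_i\ \prod_{i=s+1}^N\theta_i^{-d_i}.$$

From here on we let constants depend on $\gamma_0,\ldots,\gamma_N$. Set
$$\Theta=\theta_0\cdots\theta_N,\qquad b=\sum_{i<s,\ N-i\notin\mathcal T}a_i .$$
By (4.3), (1.3), and (2.3), the first product above is a constant multiple of $\epsilon^{a_{N+1}/2}\prod_{i\le N}\theta_i^{1+d_i}$. The second is $\gtrsim\epsilon^b$. Hence
$$\|P\|^{-1}\gtrsim\big(\epsilon^{a_{N+1}}\Theta\big)^{1/2}J,\qquad J=\epsilon^b\,\Theta^{1/2}\prod_{i\le s}\theta_i^{d_i}.$$
In view of (4.3), the bound (4.2) will follow if $J\gtrsim1$.

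This is clear if $s=0$. If $s\ge1$, the failure of (4.5) at $s$ gives
$$\epsilon^{a_s-a_{s-1}}H\gtrsim1,\qquad H=\theta_s\prod_{i<s}\theta_i^{d_i}.$$
The recurrence (1.3) implies, with $a_{-1}=0$, that
$$a_s-a_{s-1}\ge a_{s-1}+2a_{s-2},\qquad \sum_{i\le s-2}a_i\le2a_{s-2}\le a_{s-1}.$$
If $s<N$, then $d_s\ge1$ and $b\le\sum_{i<s}a_i\le a_s-a_{s-1}$, so that $J\ge\epsilon^{a_s-a_{s-1}}H$. If $s=N$, then $a_{s-1}$ is absent from $b$, because $1\in\mathcal T$. In this case $2b\le a_s-a_{s-1}$ and $J\ge(\epsilon^{a_s-a_{s-1}}H)^{1/2}$. In both cases $J\gtrsim1$. $\square$

## 5. The lower bound

A *$(k,r)$-method* is a deterministic procedure that receives a starting value $\tau_*$ and returns a number $\tau_k$. It can learn about $A$ only by requesting at most $k$ inferior triplets and at most $r$ products $Aq$ or $A^{\mathrm H}q$. The requests may come in any order. The shifts, the vectors $q$, and the output may depend arbitrarily on earlier answers. To fix phases, we make the first nonzero component of $v$ positive, and also that of $w$ when $\sigma=0$. The first $k$ steps of (1.2), with $\tau_0=\tau_*$, form a $(k,0)$-method.

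**Theorem 5.1.** *Let $k\ge1$, $r\ge0$, $K>1$, and $n\ge2^{r+1}(k^2+1)+r$. There are positive constants $\rho$, $\epsilon_0$, and $c_0$ such that the following holds for $0<\epsilon\le\epsilon_0$. Let a $(k,r)$-method be started at $\tau_*=0$, and suppose that its shifts lie within $\rho$ of $\tau_*$ for every $(A,\lambda)\in\mathcal A(n,K)$ with $|\tau_*-\lambda|\le\epsilon$. Then for one of these pairs*
$$|\tau_k-\lambda|\ge c_0\,\epsilon^{a_k}.$$

The proof uses matrices whose singular vectors satisfy no accidental linear relations. By a *word* we mean a product of at most $r$ factors, each $B$ or $B^{\mathrm H}$. Let $\Omega$ consist of the empty word $I$ and the words whose rightmost factor is $B^{\mathrm H}$. Let $\Omega'$ consist of $I$ and the words whose rightmost factor is $B$. Let $g_{ij}$ and $h_{ij}$ be the coefficients of $z^i\zeta^j$ in the functions of Theorem 2.2. We call $\lambda$ *nondegenerate* if the $2^{r+1}(k^2+1)$ vectors
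$$Fx,\quad Fg_{ij},\quad F'y,\quad F'h_{ij}\qquad(F\in\Omega,\ F'\in\Omega',\ 0\le i,j<k) \tag{5.1}$$
are linearly independent. In the appendix we show that such eigenvalues exist whenever the order of the matrix is at least the number of these vectors.

Given triplets at $\tau_0,\ldots,\tau_N$, let $\mathcal K$ be the span of all words applied to the $v_i$ and $w_i$. The space is the same if the words are formed from $A$ and $A^{\mathrm H}$. The next lemma says how far the eigenvalue can be moved without altering $A$ or $A^{\mathrm H}$ on $\mathcal K$.

**Lemma 5.2.** *Let $0$ be a nondegenerate simple eigenvalue of $A_0$. For every sufficiently small $\rho>0$ there is a $C_*>0$ with the following property. Let $\|A-A_0\|\le\rho$, let $\lambda$ be the eigenvalue of $A$ near $0$, and let $|\tau_i|\le\rho$ for $0\le i\le N<k$. Suppose that an admissible $P$ vanishes at all the points $z_i=\tau_i-\lambda$. If*
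$$|c-\lambda|\le C_*\|P\|^{-2},$$
*then $c$ is an eigenvalue of a matrix $A+E$, where $\|E\|\le\rho/(k+1)$ and both $E$ and $E^{\mathrm H}$ vanish on $\mathcal K$. The case of no shifts, with $P=1$, is included.*

*Proof.* By (1.1), $Bv_i$ and $B^{\mathrm H}w_i$ lie in $\operatorname{span}(v_i,w_i)$. Induction on the length of a word shows that $\mathcal K$ is spanned by the vectors $Fv_i$ with $F\in\Omega$ and $F'w_i$ with $F'\in\Omega'$.

Append zeros to the list of the $z_i$ until it has $k$ entries. Let $\hat g$ and $\hat h$ be the polynomials of degree less than $k$ in each variable that interpolate $g$ and $h$ on the grid $\{z_i\}\times\{\bar z_j\}$, with repeated nodes understood in the Hermite sense. By Hermite's integral formula, their coefficients are continuous in $A$ and the nodes. They are the Taylor coefficients when all the nodes are zero. For small $\rho$, therefore, the vectors (5.1) formed with the coefficients of $\hat g$ and $\hat h$ are the columns of a matrix whose smallest singular value is uniformly bounded below.

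Consequently there is a vector $f$ with $\|f\|\lesssim\|P\|$ such that $f^{\mathrm H}x=1$ and $f^{\mathrm H}\hat g=Q$, while $f$ is orthogonal to all the other columns. By (2.1), $f^{\mathrm H}v(z_i,\bar z_i)=P(z_i)=0$, and $f$ is orthogonal to the other vectors spanning $\mathcal K$. Thus
$$\operatorname{dist}(x,\mathcal K)\ge\|f\|^{-1}\gtrsim\|P\|^{-1}.$$
Using $\bar P$ and $\hat h$, we obtain the same bound for $y$.

Let $x_\perp$ and $y_\perp$ be the normalized components of $x$ and $y$ orthogonal to $\mathcal K$. If $c=\lambda$, take $E=0$. Otherwise, for small $C_*$,
$$\omega\equiv x_\perp^{\mathrm H}(A-cI)^{-1}y_\perp=\frac{\operatorname{dist}(x,\mathcal K)\operatorname{dist}(y,\mathcal K)}{\lambda-c}+O(1),$$
uniformly in $A$. Hence $|\omega|\ge(k+1)/\rho$ if $C_*$ is small enough. Take $E=-y_\perp x_\perp^{\mathrm H}/\omega$. Then $(A-cI)^{-1}y_\perp$ is a null vector of $A+E-cI$. $\square$

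*Proof of Theorem 5.1.* By Theorem 7.1 there is a matrix $A_0$ of order $n-r$, as near to $\operatorname{diag}(0,1,\ldots,1)$ as we please, for which $0$ is nondegenerate. Choose $A_0$, $\rho\le\frac12$, and $\epsilon_0\le\frac14$ so that Lemma 5.2 applies and the following statements hold whenever $\|A-A_0\|\le\rho$ and $|\tau|\le\rho$.

- The pair $(A\oplus I_r,\lambda)$ belongs to $\mathcal A(n,K)$.
- All other eigenvalues of $A$ have modulus greater than $\epsilon_0$.
- The matrix $(A\oplus I_r)-\tau I$ has exactly one singular value below $\frac12$, and it comes from the first block.

We first eliminate the products, using the rotation argument of Nemirovsky and Yudin [11]. Call an answer *enriched* if it consists of an inferior triplet together with all words in $A$ and $A^{\mathrm H}$ applied to its two vectors. Using only enriched answers for $A$, we can run the given method on a matrix $U(A\oplus I_r)U^{\mathrm H}$, constructing the unitary matrix $U$ as we go.

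To do so, we maintain a subspace $\mathcal S\subset\mathbf C^{n-r}\oplus\mathbf C^r$, initially zero, and an isometry $U:\mathcal S\to\mathbf C^n$. To pass a vector to the method, we adjoin it to $\mathcal S$, extend $U$ isometrically by a fixed rule, and deliver its image. Triplets are passed in this way, with their phases adjusted to our convention.

Now suppose that the method requests a product with $q$. If $q\notin U\mathcal S$, we adjoin to $\mathcal S$ an unused coordinate vector of $\mathbf C^r$ and map it to the normalized component of $q$ orthogonal to $U\mathcal S$. We then apply $A\oplus I_r$ or its conjugate transpose to $U^{-1}q$ and pass the result. After $i$ products, the first block of any vector in $\mathcal S$ is a known combination of words of length at most $i$ applied to the singular vectors. Its second block involves only the coordinates already used. Hence the unused coordinate vectors are orthogonal to $\mathcal S$, and each of the $r$ products can be computed from the enriched answers.

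At any stage, every unitary extension of $U$ makes all the answers given so far correct for $U(A\oplus I_r)U^{\mathrm H}$. Since $\mathcal A(n,K)$ is invariant under unitary similarity, it remains to defeat a deterministic method that requests $k$ enriched answers at shifts $|\tau_j|\le\rho$. If it requests fewer, we add requests at $0$.

Choose $\gamma_0=\min(\frac12,C_*)$ and then, in turn,
$$\gamma_{N+1}=\min(\eta\gamma_0\cdots\gamma_N,\ C_*C_N).$$
These numbers do not depend on $\epsilon$ or on the method. We play the game of §4 with the method as first player. Before round $j$ we hold a matrix $A_j$ with eigenvalue $\lambda_j$ that is consistent with all earlier answers and satisfies $\|A_j-A_0\|\le j\rho/(k+1)$.

By (4.1) and (4.2), there is an admissible $P$ that vanishes at $\tau_i-\lambda_j$ for $i<j$ and satisfies $u_j\le C_*\|P\|^{-2}$. For $j=0$ we take $P=1$. Thus Lemma 5.2 lets us move the eigenvalue to any point of $D_j$. Since $E$ and $E^{\mathrm H}$ vanish on $\mathcal K$, the move preserves the earlier triplets and the words applied to their vectors. The triplets remain inferior because their singular values are below $\frac12$. When the method names $\tau_j$, we move the eigenvalue to the second player's point $\lambda_{j+1}$ and answer from the resulting matrix $A_{j+1}$.

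Finally the method returns $\tau_k$. We make one more move, to a point $\lambda\in D_k$ with $|\tau_k-\lambda|\ge u_k$. All the eigenvalues we have used have modulus at most $\sum_ju_j\le\epsilon$. By (4.1) and (4.3), $u_k\ge\gamma_0\cdots\gamma_k\,\epsilon^{a_k}$, and so the theorem holds with $c_0=\gamma_0\cdots\gamma_k$. $\square$

## 6. Discussion

For small $\epsilon$ the shifts of (1.2) remain within $O(\epsilon)$ of $\tau_0$, so that (1.2) is among the methods covered by Theorem 5.1. Under the hypotheses of that theorem, the least possible worst-case error therefore lies between two constant multiples of $\epsilon^{a_k}$. Since $K$ may be arbitrarily near one, the obstruction does not come from ill conditioning.

The case $k=1$ shows that the quadratic convergence proved in [12] is the best that a single triplet can give. No fixed number of additional bidiagonalization or Arnoldi steps improves the exponent. Keeping the old singular vectors does improve it, and the accumulated iteration obtains the whole of the available improvement.

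If (1.2) is restarted after every $k$ steps, its order per triplet is $a_k^{1/k}$. For $k=1,2,3,4$ this is about $2$, $2.45$, $2.52$, and $2.60$. To find the limit, let $\psi(t)=\sum_{m\in\mathcal T}t^m$. By (1.3),
$$\sum_{k\ge0}a_kt^k=\frac1{1-2t\psi(t)} .$$
The series $2t\psi(t)=2t+2t^2+\cdots$ has nonnegative coefficients, so the denominator has a unique zero of least modulus, which is simple and positive. Hence $a_k$ is asymptotic to a constant times $p^k$, where
$$p=2\,(1+p^{-1}+p^{-3}+p^{-6}+p^{-10}+\cdots),\qquad p=2.80706\ldots .$$
Induction gives $a_k<p^k$ for $k\ge1$. Thus long cycles approach the order $p$, but no cycle attains it.

The number $p$ is transcendental. Indeed, Jacobi's function $\vartheta_2(q)=2q^{1/4}\psi(q^2)$ takes a transcendental value at every algebraic $q\in(0,1)$ [1, 4]. At $q=p^{-1/2}$ its value is $p^{7/8}$, which would be algebraic if $p$ were.

The gap between $p$ and the scalar bound $3$ of [2] is due to the dependence of the singular vectors on $\bar z$. If $A$, $\lambda$, and $\tau_0$ are real, all the shifts of (1.2) are real. The argument of §3 then applies with $\pi_m=z^m$, $d(m)=m$, and all nonnegative integers in place of $\mathcal T$. It gives the exponent $2\cdot3^{k-1}$, which exceeds $a_k$ from $k=3$ on. The lower bound therefore needs complex data.

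We close with the limits of the analysis. Theorem 3.1 assumes exact triplets and exact arithmetic. The accumulated vectors are nearly dependent, and we have not determined how accurately they must be computed. In Theorem 5.1 the numbers $k$ and $r$ are fixed as $\epsilon\to0$, and we have not tried to minimize $n$. That theorem does not cover methods that use distant shifts, solve linear systems with $A-\tau I$, or retain a number of Krylov vectors that grows as $\epsilon$ decreases.

## 7. Appendix: Existence of nondegenerate eigenvalues

**Theorem 7.1.** *If $n\ge2^{r+1}(k^2+1)$, then the matrices for which $0$ is nondegenerate are dense among the complex matrices of order $n$ having $0$ as a simple eigenvalue.*

*Proof.* We treat $B$ and $B^{\mathrm H}$ as unrelated matrices. For nonsingular $X$, $X'$, $L$, $L'$ let
$$B=X\operatorname{diag}(0,L)X^{-1},\qquad B'=X'\operatorname{diag}(0,L')X'^{-1}.$$
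Define $S$ and $S'$ by replacing $L$ and $L'$ with their inverses. Let $x$ and $y$ be the first columns of $X$ and $X'$, and let $\ell$ and $\ell'$ be the first rows of $X^{-1}$ and $X'^{-1}$. If $\ell y\ne0$ and $\ell'x\ne0$, the equations
$$v=x+zg,\quad w=y+\zeta h,\quad g=S\Big(v-\frac w{\ell w}\Big),\quad h=S'\Big(w-\frac v{\ell'v}\Big) \tag{7.1}$$
determine formal power series $g$ and $h$ recursively. They also have a unique solution modulo $(z^k,\zeta^k)$. Form the vectors (5.1) with $B'$ in place of $B^{\mathrm H}$. Their entries are rational functions of $X$, $L$, $X'$, $L'$.

The substitution $X'=X^{-\mathrm H}$, $L'=L^{\mathrm H}$ turns (7.1) into (2.1)–(2.2), apart from the normalization of $x$, which only rescales the vectors. Under this substitution a nonzero rational function becomes a nonzero rational function of the entries of $X$ and $L$ and their conjugates. Such a function cannot vanish on an open set. Hence it is enough to find one pair $B$, $B'$ for which the vectors (5.1) are independent.

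Label distinct members of a basis of $\mathbf C^n$ by the symbols in (5.1). Let $\ell=\ell'$ take the value one at $x$ and $y$ and zero at all other basis vectors. Set $g=\sum_{i,j<k}g_{ij}z^i\zeta^j$ and $h=\sum_{i,j<k}h_{ij}z^i\zeta^j$, and let $v=x+zg$ and $w=y+\zeta h$. Prescribe
$$Bx=0,\qquad B'y=0,\qquad Bg\equiv v-w,\qquad B'h\equiv w-v\pmod{z^k,\zeta^k}.$$
In addition, let $B$ and $B'$ lengthen the word in a label whenever the resulting label occurs in (5.1). These prescriptions do not conflict, since $B\notin\Omega$ and $B'\notin\Omega'$.

The constant coefficient of $v-w$ is $x-y$. For $(i,j)\ne(0,0)$ the coefficient of $z^i\zeta^j$ is $g_{i-1,j}-h_{i,j-1}$, where a term with a negative index is omitted. These coefficients are nonzero and involve disjoint sets of basis vectors with empty words. The images obtained by lengthening are distinct basis vectors with nonempty words. Thus the prescribed images under $B$ of basis vectors other than $x$ are linearly independent and lie in $\ker\ell$. We can therefore complete $B$ to a matrix with null space $\operatorname{span}(x)$ and range $\ker\ell$. In the same way we complete $B'$ to have null space $\operatorname{span}(y)$ and range $\ker\ell$.

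Since $\ell x=\ell y=1$, both matrices have the required form. Moreover $\ell v=\ell w=1$ and $\ell g=\ell h=0$, so that
$$g=SBg\equiv S(v-w),\qquad h=S'B'h\equiv S'(w-v).$$
Hence $g$ and $h$ solve (7.1) modulo $(z^k,\zeta^k)$. The vectors (5.1) are then the basis vectors that bear their names, and so they are independent. $\square$
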